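# LOCAL MINIMIZERS OF RANDOMLY PERTURBED NONLINEAR PROGRAMS IN SUBEXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of robust trust region methods needs no regularity hypotheses, but it delivers only stationary points. The usual local theory assumes linear independence, strict complementarity, and second-order sufficiency, and does not say when fast convergence begins. This paper bounds that time in the sense of smoothed analysis. We take a nonconvex program with $n$ variables, $m$ inequality constraints, Lipschitz second derivatives, a bounded constraint region, and a known feasible point. Its linear objective term and right-hand side carry random noise of size $\sigma$, and no constraint qualification is assumed. With probability $1-\delta$, a randomized trust region method reaches a point from which Newton's method converges quadratically to a local minimizer of the perturbed program satisfying all three conditions. In exact arithmetic this takes at most $\lceil 100nmM/(\sigma\delta)\rceil^{\kappa(m)}$ iterations, where $M$ bounds the data and $\kappa(m)=O(2^{\sqrt{6\log_2 m}})$. The bound is polynomial for fixed $m$, and is $\exp(n^{o(1)})$ when $m,M,1/\sigma,1/\delta$ are polynomial in $n$. Equality constraints and infeasible starting points are covered if one also accepts an infeasible, approximately stationary point of the constraint violation. For local search over 0–1 vectors with a perturbed linear objective, the method has a polynomial bound.

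**Key words.** trust regions, constrained optimization, smoothed analysis, local minimizers, degeneracy

**AMS(MOS) subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction

Our subject is the family of programs

$$\mathcal P(a,b):\qquad \text{minimize } f(x)-a^Tx\quad\text{subject to } g(x)\le b,$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $m\ge1$. We are given $M\ge1$, a simple compact convex set $D\subset M\mathbb B$ such as a ball or a box, and a point $x^0\in D$. Here $\mathbb B$ is the Euclidean unit ball. The functions $f,g_1,\dots,g_m$ are twice differentiable. On $D$, their values, gradients, and Hessians have norm at most $M$, and their Hessians are $M$-Lipschitz.

The parameter $\theta=(a,b)$ is called *admissible* if $\|a\|\le M$, $g(x^0)\le b$, and

$$x+\mathbb B\subset D\quad\text{whenever } x\in D \text{ and } g(x)\le b+\mathbf 1,\tag{1.1}$$

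where $\mathbf 1$ is the vector of ones. Condition (1.1) can be arranged by including bounds on the variables among the constraints.

Burke [7] developed trust region methods whose global theory requires neither regularity nor feasibility. The points that they locate may be Kuhn–Tucker points, Fritz John points, or nonfeasible stationary points. His local theory assumes convergence to a Kuhn–Tucker point at which

- (H1) the active constraint gradients are linearly independent;
- (H2) the multipliers of the active inequalities are positive;
- (H3) the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the active gradients.

He ends by calling for conditions under which the trust region becomes inactive, so that the sequential quadratic programming (SQP) iteration takes over. We ask a quantitative question that joins the two theories. Without regularity hypotheses, how much work is needed to reach the region of quadratic convergence of a point satisfying (H1)–(H3)?

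No good answer can be expected for all inputs. Such a point need not exist. Finding a local minimizer of a quadratic function over a polytope is NP-hard [1], and finding a Kuhn–Tucker point over a box is complete for the class CLS [13]. We therefore follow Spielman and Teng [19] and let the input carry noise. For $0<\sigma\le1$, a random vector $\theta$ is called *$\sigma$-smooth* if

$$|\Pr(\theta+v\in E)-\Pr(\theta\in E)|\le\|v\|_1/\sigma\tag{1.2}$$

for all vectors $v$ and Borel sets $E$. Independent normal components of standard deviation $\sigma$ qualify, whatever their means. So do independent components uniform on intervals of length $\sigma$.

Given $0<\delta<1$, set

$$Q:=\lceil100nmM/(\sigma\delta)\rceil,\qquad \kappa(m):=c\,2^{\sqrt{6\log_2m}},\tag{1.3}$$

where $c$ is a sufficiently large absolute constant. Note that $\kappa(m)=m^{o(1)}$. Theorem 5.4 shows that, for $\sigma$-smooth $\theta$, the goal is reached within $Q^{\kappa(m)}$ trust region iterations with probability at least $\Pr(\theta\text{ is admissible})-\delta$. Accuracy $\varepsilon$ in the minimizer then costs $O(\log\log(1/\varepsilon))$ Newton steps. The program solved is the given instance $\mathcal P(\theta)$, not a nearby one chosen by the algorithm.

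Earlier work falls into three groups. The first concerns genericity. Spingarn and Rockafellar [20] show that (H1)–(H3) hold at every local minimizer for almost every $(a,b)$, provided that $g$ is of class $C^n$; see [4] for the semialgebraic case. These results are qualitative. Moreover, the form of Sard's theorem behind them fails under our smoothness assumptions [22].

Even for quadratic programs, no useful bound holds at *all* local minimizers. Minimize $-\|x\|^2-a^Tx$ subject to

$$\pm x_i-1\le b_i^\pm\quad(i=1,\dots,n),\qquad \sum_i(2/3)^ix_i\le b_0,$$

with all parameters in $[-0.1,0.1]$. Every vertex of the box that satisfies the last constraint is a local minimizer. Start at the lowest vertex and raise $x_1,x_2,\dots$ to their upper bounds whenever that constraint permits. The final slack is below $2.2\,(2/3)^n$, for every such perturbation. Thus an algorithm has to avoid nearly degenerate solutions that are really present.

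The second group gives worst-case bounds for approximate stationarity; see [8] and, for methods descended from Burke's, [12]. These bounds grow like a power of $1/\varepsilon$, and they do not place the output near a local minimizer.

The third group is smoothed analysis. The closest precedents are the termination of interior point methods for linear programs [18], the passage from approximate to exact *global* optima in discrete optimization [3], and random homotopies for polynomial systems [6]. Cortild and Cartis [10] give smoothed bounds for several continuous methods. They list as open the extension to nonconvex problems beyond a radially monotone class. We know of no earlier subexponential smoothed bound for local minimizers of general inequality-constrained programs.

Several ingredients of our proof have antecedents. Bounding multipliers through monotonicity of a value function goes back to Clarke [9]; compare Struwe [21]. Increasing constraint levels are used in [5]. Weighing a count of configurations against a count of independent coincidences is familiar from Etscheid and Röglin [11]. The main new ingredients are the continuity estimate of Lemma 5.3 and a recursion that removes degeneracy in $O(1+\sqrt{\log m})$ rounds.

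The algorithm is stated in §2. An index of degeneracy is introduced in §3, its behavior under noise is studied in §4, and the main theorem is proved in §5. Equality constraints and infeasible problems are treated in §6, and quadratic programming and local search in §7.

Unmarked norms are Euclidean or operator norms, and $u_+:=\max\{u,0\}$. For a subspace $W$, the orthogonal projection of $v$ onto $W$ is $v_W$. The *compression* of a symmetric matrix $H$ to $W$ is the map $v\mapsto(Hv)_W$ on $W$. For an index set $I$, we identify $\mathbb R^I$ with the vectors supported in $I$. We write

$$G(x,y):=\nabla f(x)+g'(x)^Ty,\qquad H(x,y):=\nabla^2f(x)+\sum_iy_i\nabla^2g_i(x),$$

$$\lambda(H,J):=\inf\{s^THs: Js=0,\ \|s\|=1\}.$$

Finally, $K:=Q^7$. The following crude bounds hold for $x\in D$ and $\|y\|_1\le2K$, and are used without comment. The Jacobian $g'$ is bounded by $K$ and is $K$-Lipschitz. The matrix $H$ is bounded by $K^2$, is $K^2$-Lipschitz in $x$, and is $K$-Lipschitz in $y$.

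## 2. The model algorithm

The algorithm approaches $\theta$ along a random path on which the objective diffuses while the constraints are steadily relaxed. Let $N$ be the least positive integer with $8^{N(N-1)/2}>m$. Then $N\le m+1$ and $N-2\le\sqrt{2\log_8m}$, so

$$8^N\le64\cdot2^{\sqrt{6\log_2m}}.\tag{2.1}$$

Define

$$T:=Q^{-2},\qquad\rho_j:=K^{-500\cdot8^j},\qquad\tau_j:=\rho_j^4,\qquad h:=\rho_N^9.\tag{2.2}$$

All of these are integer powers of $Q$, and $\rho_{j+1}=\rho_j^8$.

Let $w_a$ be a standard Brownian motion in $\mathbb R^n$. Independently, let $\zeta_{j,k}$, for $1\le j\le N$ and $k\ge0$, be independent standard normal vectors in $\mathbb R^m$. With $\chi$ the projection onto $[-1,1]^m$, set

$$w_b(t):=\int_0^t\Big[2\cdot\mathbf 1+\frac1N\sum_{j=1}^N\chi\big(Q^{-2}\zeta_{j,\lfloor s/\tau_j\rfloor}\big)\Big]\,ds,\qquad w:=(w_a,w_b).\tag{2.3}$$

Each component of $w_b$ increases at a rate between 1 and 3. Only the values of $w$ at multiples of $h$ are needed.

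For a path $\theta(t)=(a(t),b(t))$, the merit function is

$$\Phi_t(x):=f(x)-a(t)^Tx+\frac1{3h^2}\sum_i(g_i(x)-b_i(t))_+^3.\tag{2.4}$$

**Initialization.** Draw $w$, and draw $t^*$ uniformly from $\{0,h,\dots,T-h\}$, independently of each other and of $\theta$. Define $\theta(t):=\theta-w(t^*)+w(t)$. Set $t:=0$.

**Step 1.** Let $x$ minimize $\Phi_t$ among the stored points $x^0,x(0),x(h),\dots,x(t-h)$.

**Step 2.** Let $s$ minimize $\nabla\Phi_t(x)^Ts+\frac12s^T\nabla^2\Phi_t(x)s$ subject to $\|s\|\le h^5$. If $x+s\in D$ and $\Phi_t(x+s)\le\Phi_t(x)-h^{15}$, replace $x$ by $x+s$ and repeat Step 2.

**Step 3.** Store $x(t):=x$ and set $y_i(t):=h^{-2}(g_i(x)-b_i(t))_+^2$. If $t<t^*$, set $t:=t+h$ and return to Step 1.

**Step 4.** Let $I$ be the support of $y(t^*)$. Starting from $(x(t^*),y(t^*))$, apply Newton's method on $\mathbb R^n\times\mathbb R^I$ to

$$\Psi(x,y):=(G(x,y)-a,\ g_I(x)-b_I)=0.\tag{2.5}$$

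*Remarks.* (1) Ties are broken by a fixed measurable rule. An *iteration* is one pass through Step 2. Its subproblem is the classical ball-constrained one [15], so no nonconvex program with several constraints has to be solved. Step 1 makes at most $h^{-2}$ comparisons in all. Arithmetic is exact throughout.

(2) Since $\theta(t^*)=\theta$, the path ends at the given problem. The algorithm uses $M$, $\sigma$, and $\delta$, but not the distribution of $\theta$ or its mean.

(3) Step 4 is the SQP iteration with active set $I$.

## 3. Approximate Kuhn–Tucker conditions

For $z=(x,a,b)$ with $x\in D$, and for $\rho>0$, define

$$U(z,\rho):=\{i:|g_i(x)-b_i|\le\rho\},$$

$$Y(z,\rho):=\{y\in\mathbb R^{U(z,\rho)}: y\ge0,\ \|y\|_1\le K,\ \|G(x,y)-a\|\le\rho\},$$

$$d(z,\rho):=\max\{|U(z,\rho)\setminus\operatorname{supp}y|:y\in Y(z,\rho)\},$$

with $d(z,\rho):=0$ if $Y(z,\rho)$ is empty. The *degeneracy index* $d$ counts the nearly active constraints that an approximate multiplier can do without. It measures the failure of (H1) and (H2) together.

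**Lemma 3.1.** (1) *Suppose that each of the three components of $z'-z$ has norm at most $\omega$, and let $\rho'\ge\rho+2K^2\omega$. Then $U(z,\rho)\subset U(z',\rho')$, $Y(z,\rho)\subset Y(z',\rho')$, and $d(z,\rho)\le d(z',\rho')$.*

(2) *Suppose that $Y(z,\rho/2)\ne\emptyset$. If $W$ is a subspace of $\mathbb R^{U(z,\rho)}$ on which $\|g'(x)^Tv\|\le\rho\|v\|/(4K)$, then $\dim W\le d(z,\rho)$.*

(3) *If $d(z,\rho)=0$ and $y\in Y(z,\rho/2)$, then $y_i>\rho/(2M)$ for all $i\in U(z,\rho)$.*

*Proof.* (1) Each residual changes by at most $(K^2+1)\omega$.

(2) Take $y\in Y(z,\rho/2)$. On the pointed polyhedron $\{y'\in y+W:y'\ge0\}$, the sum of the components is minimized at a vertex $y'$. This vertex has at least $\dim W$ zero components in $U(z,\rho)$. Also $\|y'\|_1\le K$ and $\|y'-y\|\le2K$. Hence $y'\in Y(z,\rho)$.

(3) Otherwise, replacing $y_i$ by zero gives an element of $Y(z,\rho)$ whose support omits $i$. □

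We need two standard facts. First, suppose that $J$ and $J'$ have the same size, full row rank, nontrivial kernels, and singular values at least $\mu$. A unit vector in either kernel is within $2\|J-J'\|/\mu$ of a unit vector in the other. Therefore

$$|\lambda(H,J)-\lambda(H,J')|\le4\|H\|\,\|J-J'\|/\mu.\tag{3.1}$$

When the kernels are trivial, all second-order assertions below are vacuous.

The second is the Newton–Kantorovich theorem [17, Thm. 12.6.2]. Suppose that $\|\Psi'^{-1}\|\le\beta$ and $\|\Psi'^{-1}\Psi\|\le\eta$ at the starting point. Suppose also that $\Psi'$ is $\ell$-Lipschitz within distance $2\eta$ of it, and that $\beta\ell\eta\le1/4$. Then Newton's method converges to a zero of $\Psi$, with error at most $4\eta\,2^{-2^k}$ after $k$ steps.

**Lemma 3.2.** *Let $\rho\le K^{-100}$, $x+\mathbb B\subset D$, $g(x)\le b+\rho^8\mathbf 1$, and $y\in Y(z,\rho^8)$. Put $I:=\operatorname{supp}y$, and suppose that*

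$$d(z,\rho)=0,\qquad\lambda(H(x,y),g_I'(x))\ge K^{-11}/2.$$

*Then Newton's method for (2.5), started at $(x,y)$, has error at most $2^{-2^k}$ after $k$ steps. Its limit $(x^*,y^*)$ is a Kuhn–Tucker pair for $\mathcal P(a,b)$ with active set $I$, and*

$$\|y^*\|_1\le2K,\qquad\lambda(H(x^*,y^*),g_I'(x^*))\ge K^{-12}.$$

*The matrix $g_I'(x^*)$ has full row rank. Its singular values, the multipliers $y_i^*$ for $i\in I$, and the slacks for $i\notin I$ are all at least $\rho^2$.*

*Proof.* Since $d(z,\rho)=0$, we have $I=U(z,\rho)$. Thus the constraints outside $I$ have slack greater than $\rho$. By Lemma 3.1, $y_i>\rho/(2M)$ on $I$, and $J:=g_I'(x)$ has full row rank with singular values greater than $\rho/(4K)$.

Suppose that $Hs+J^Tv=p$ and $Js=q$, where $H=H(x,y)$ and $\|p\|,\|q\|\le1$. The component of $s$ orthogonal to $\ker J$ has norm at most $4K/\rho$. Projecting the first equation onto $\ker J$ bounds the other component by $10K^{14}/\rho$. The first equation then gives $\|v\|\le48K^{17}/\rho^2$.

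We may therefore take $\beta=K^{18}\rho^{-2}$, $\eta=K^{19}\rho^6$, and $\ell=K^3$ in the Newton–Kantorovich theorem. The limit lies within $\rho^5$ of $(x,y)$. The remaining assertions follow from the Lipschitz bounds and (3.1). □

## 4. The effect of noise in a small ball

We now show that a Kuhn–Tucker point confined to a small ball is unlikely to meet many additional constraints. The essential point is that the exponent in the estimate depends on the rank deficiency of the Jacobian, and not on $n$.

Fix $\bar x\in D$, vectors $\bar a,\bar b$, numbers $0<r\le K^{-20}$ and $0<\epsilon\le r^3$, and disjoint sets $I,S\subset\{1,\dots,m\}$. Put $J:=g_I'(\bar x)$. To $(x,y)\in D\times\mathbb R^I$ attach the scaled quantities

$$\xi:=\frac{x-\bar x}r,\qquad p:=\frac{G(x,y)-\bar a}r,\qquad q:=\frac{g_I(x)-\bar b_I}{r^2}.$$

Let $Z$ be the set of pairs for which $\|\xi\|$, $\|p\|$, $\|q\|$, and $\|y\|_1$ are all at most $K$.

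Let $a=\bar a+r\hat a$ and $b=\bar b+r^2\hat b$, where $\hat a$ and $\hat b$ are independent normal vectors. We assume that $\hat a$ is standard, and that $\hat b$ has any mean and covariance $\gamma^2\mathrm{Id}$ with $\gamma\ge1/K$. A pair $(x,y)\in Z$ is an *$\epsilon$-solution* if

$$\|G(x,y)-a\|\le\epsilon,\qquad|g_i(x)-b_i|\le\epsilon\quad(i\in I\cup S).$$

**Proposition 4.1.** *Suppose that $JJ^T$ has at most $d$ eigenvalues below $(K^{20}r)^2$.*

(1) *The probability that an $\epsilon$-solution exists is at most*

$$K^{-6d-8}+K^{427d}\,(K^{35}\epsilon/r^3)^{|S|}.$$

(2) *If $d=0$, then outside an event of probability at most $K^{-8}$ the following holds. At every $\epsilon$-solution, the compression of $H(x,y)$ to $\ker J$ has no eigenvalue in $[-K^{-11},K^{-11}]$.*

*Proof.* Two elementary estimates are used, both in dimension $k\le n+m$. A ball of radius $K$ is covered by at most $(K^2/\omega)^k$ closed cubes of diameter $\omega\le1$. A set of diameter $\omega$ has probability at most $(\omega/\gamma)^k$ under any normal law with covariance $\gamma^2\mathrm{Id}$.

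Put $\eta:=K\epsilon/r^2\le K^{-19}$. At an $\epsilon$-solution,

$$\|p-\hat a\|\le\eta,\qquad\|q-\hat b_I\|\le\eta,\qquad\|r^{-2}(g_S(x)-\bar b_S)-\hat b_S\|\le\eta.\tag{4.1}$$

*Division into pieces.* Let $B:=J/r$. Let $W\subset\mathbb R^I$ be spanned by the eigenvectors of $BB^T$ with eigenvalues below $K^{40}$, so that $\dim W\le d$. Let $W^\perp$ be its orthogonal complement in $\mathbb R^I$, and put $R:=B^TW^\perp$. The singular value decomposition gives, for all $v$ and $s$,

$$\begin{aligned}\|(B^Tv)_R\|&\ge K^{20}\|v_{W^\perp}\|,&\|(B^Tv)_{R^\perp}\|&\le K^{20}\|v_W\|,\\ \|(Bs)_{W^\perp}\|&\ge K^{20}\|s_R\|,&\|(Bs)_W\|&\le K^{20}\|s\|.\end{aligned}\tag{4.2}$$

Write $\Delta$ for the difference of a quantity between two points of $Z$, and let $y$ be the multiplier at either point. By the mean value inequality,

$$\|\Delta q-B\Delta\xi\|\le K^2\|\Delta\xi\|,\tag{4.3}$$

$$\|\Delta p-H(\bar x,y)\Delta\xi-B^T\Delta y\|\le K^3r\|\Delta\xi\|+K^2\|\Delta y\|.\tag{4.4}$$

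All four differences have norm at most $2K$. Projecting (4.3) onto $W^\perp$ and (4.4) onto $R$ gives

$$\|\Delta\xi_R\|\le K^{-16},\qquad\|\Delta y_{W^\perp}\|\le K^{-16}.\tag{4.5}$$

Cover $Z$ by at most $K^{42d}$ *pieces*, on each of which $\|\Delta y_W\|\le K^{-40}$. Fix a piece, choose a multiplier $y^0$ occurring in it, and put $H_0:=H(\bar x,y^0)$. On this piece,

$$\|\Delta y\|\le2K^{-16},\qquad\|H(x,y)-H_0\|\le K^{-14},\tag{4.6}$$

$$\|\Delta p-H_0\Delta\xi-B^T\Delta y\|\le K^{-14}\|\Delta\xi\|+K^2\|\Delta y\|.\tag{4.7}$$

Split $R^\perp=E\oplus F$ by the spectrum of the compression of $H_0$ to $R^\perp$, with $E$ corresponding to the eigenvalues in $[-K^{-10},K^{-10}]$. Neither the pieces nor these subspaces depend on $(\hat a,\hat b)$.

*Case 1: $\dim E>6d$.* Project (4.7) onto $E$. By (4.2), (4.5), and (4.6),

$$\|\Delta p_E\|\le2K^{-9}+K^{-14}+K^{-20}+2K^{-13}+2K^{-14}\le3K^{-9}.$$

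By (4.1), the piece contains an $\epsilon$-solution only if $\hat a_E$ lies in a fixed set of diameter $K^{-8}$. All pieces of this kind together contribute probability at most

$$K^{42d}K^{-8(6d+1)}=K^{-6d-8}.$$

If $d=0$, then $R^\perp=\ker J$, and the only other possibility is $E=\{0\}$. Together with (4.6), this proves (2).

*Case 2: $\dim E\le6d$.* Put $k:=\dim E+\dim W\le7d$. Cover the piece by at most $(K^2/\eta)^k$ *cells*, on each of which $\|\Delta\xi_E\|\le\eta$ and $\|\Delta y_W\|\le\eta$.

Fix a cell and fix the values of $\hat a_{E^\perp}$ and $\hat b_{W^\perp}$. Compare two $\epsilon$-solutions in the cell, belonging to any two values of the remaining components of $(\hat a,\hat b)$. By (4.1), both $\|\Delta p_{E^\perp}\|$ and $\|\Delta q_{W^\perp}\|$ are at most $2\eta$. Projecting (4.7) onto $R$ and (4.3) onto $W^\perp$ yields

$$K^{20}\|\Delta y_{W^\perp}\|\le2\eta+2K^2\|\Delta\xi\|+K^2\|\Delta y\|,\qquad K^{20}\|\Delta\xi_R\|\le2\eta+K^2\|\Delta\xi\|.$$

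Hence

$$\|\Delta y\|\le2\eta+K^{-17}\|\Delta\xi\|,\qquad\|\Delta\xi_R\|\le\eta+K^{-18}\|\Delta\xi\|.$$

Since $(H_0\Delta\xi_E)_F=0$, projecting (4.7) onto $F$ gives

$$\begin{aligned}K^{-10}\|\Delta\xi_F\|&\le2\eta+K^2\|\Delta\xi_R\|+K^{20}\eta+K^{-14}\|\Delta\xi\|+K^2\|\Delta y\|\\&\le2K^{20}\eta+2K^{-14}\|\Delta\xi\|.\end{aligned}$$

Adding the components in $E$, $R$, and $F$, we obtain $\|\Delta\xi\|\le K^{31}\eta$, and then $\|\Delta y\|\le K^{15}\eta$.

Substitute these bounds into (4.7), (4.3), and the Lipschitz bound for $g_S$. By (4.1) and (4.2), the values of $\hat a_E$, $\hat b_W$, and $\hat b_S$ for which the cell contains an $\epsilon$-solution lie in sets of diameters at most $K^{52}\eta$, $K^{52}\eta$, and $K^{33}\eta/r$, respectively. These three vectors are independent of each other and of the fixed components. The cell therefore contributes probability at most

$$(K^{53}\eta)^k(K^{34}\eta/r)^{|S|}.$$

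On summing over the cells, the factor $\eta^k$ cancels. Summing over the pieces then gives at most $K^{42d+55\cdot7d}(K^{35}\epsilon/r^3)^{|S|}$. This proves (1). □

## 5. Convergence

It is convenient to fix the beginning of the path rather than its end. By the *forward process* from $\theta_0$ we mean the algorithm run with $\theta(t):=\theta_0+w(t)$, regarded as an attempt to solve $\mathcal P(\theta(t^*))$. For the analysis, we continue Steps 1–3 up to time $2T$. The resulting iterates do not depend on $t^*$.

**Lemma 5.1.** *Suppose that a measurable property of the run holds with probability at least $1-1/Q$ for the forward process from every admissible $\theta_0$. If $\theta$ is $\sigma$-smooth, then it holds for the algorithm of §2 with probability at least $\Pr(\theta\text{ is admissible})-\delta$.*

*Proof.* The run, including the problem it is meant to solve, is determined by $(\theta(0),w,t^*)$. Condition on $(w,t^*)$ and apply (1.2). The laws of $(\theta-w(t^*),w,t^*)$ and $(\theta,w,t^*)$ differ on any event by at most

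$$\mathbb E\|w(t^*)\|_1/\sigma\le(n\sqrt T+3mT)/\sigma\le\delta/50.$$

Under the second law the three components are independent, so the hypothesis applies. □

From here until the end of the section we study the forward process from a fixed admissible $\theta_0$. All times at which iterates are evaluated are multiples of $h$.

**Lemma 5.2.** *Suppose that $\|w_a\|\le1$ on $[0,T]$. Then at most $h^{-16}$ iterations are made before time $T$. For each $t<T$,*

$$x(t)+\mathbb B\subset D,\qquad\|\nabla\Phi_t(x(t))\|\le h,\qquad\nabla^2\Phi_t(x(t))\succeq-h\,\mathrm{Id}.$$

*Proof.* The penalty term vanishes at $x^0$, and $f(x)-a(t)^Tx$ varies by at most $6M^2$ on $D$. At most $6M^2h^{-15}$ steps are therefore accepted at time $t$. There are $T/h$ times, which gives the count.

Every current point at time $t$ satisfies $\Phi_t(x)\le\Phi_t(x^0)$. Hence

$$g(x)\le b(t)+(18M^2h^2)^{1/3}\mathbf 1\le b(0)+\mathbf 1,$$

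and $x+\mathbb B\subset D$ by (1.1). In particular, the last trial step is rejected because its decrease is too small.

On $D$ we have $(g_i-b_i(t))_+\le2M$. The Hessian of $\Phi_t$ and its Lipschitz constant are thus bounded by $M+18mM^3h^{-2}\le h^{-3}$. By Taylor's theorem, the quadratic model at $x(t)$ is at least $-h^{12}$ throughout the ball of radius $h^5$. Testing it along the negative gradient gives $\|\nabla\Phi_t\|\le h^2$. Testing it along an eigenvector, with suitable sign, gives $\nabla^2\Phi_t\succeq-2h^2\mathrm{Id}$. □

The next lemma is the reason for Step 1. Its bounds do not involve the penalty parameter $h^{-2}$.

**Lemma 5.3.** (1) $\mathbb E\|y(t^*)\|_1\le Q^4$.

(2) *Suppose that $\tau/h$ and $T/\tau$ are positive integers, and let $s^*$ be the largest multiple of $\tau$ not exceeding $t^*$. Then*

$$\mathbb E\|x(t^*)-x(s^*)\|\le Q^4\sqrt\tau.$$

*Proof.* Put $V(t):=\Phi_t(x(t))$ and $v(t):=\mathbb EV(t)$. For $t\le2T$ we have $\mathbb E\|a(t)\|\le2M$, and so

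$$v(0)-v(t)\le5M^2.\tag{5.1}$$

The iterates up to time $t$ are independent of the increments of $a$ after time $t$.

(1) Each $b_i$ increases by at least $h$ in one time step. Also $(u^3-(u-1)_+^3)/3\ge u^2/2-1$ for $u\ge0$. Applying this with $u=\sqrt{y_i(t)}$ gives

$$V(t+h)\le\Phi_{t+h}(x(t))\le V(t)-(a(t+h)-a(t))^Tx(t)-h\big(\tfrac12\|y(t)\|_1-m\big).$$

Take expectations and sum over $t<T$. By (5.1),

$$\mathbb E\|y(t^*)\|_1\le10M^2/T+2m\le Q^4.$$

(2) For $s\le t$, define

$$\Gamma(s,t):=V(s)-V(t)-(a(t)-a(s))^Tx(s).$$

Step 1 ensures that $V(t)\le\Phi_t(x(s))$. Since $b$ is nondecreasing, it follows that $\Gamma(s,t)\ge0$. Moreover, $\mathbb E\Gamma(s,t)=v(s)-v(t)$. For $s\le t<u$,

$$(a(u)-a(t))^T(x(t)-x(s))=\Gamma(s,u)-\Gamma(s,t)-\Gamma(t,u)\le\Gamma(s,u).$$

Given the iterates up to time $t$, the left side is normal with mean zero and variance $(u-t)\|x(t)-x(s)\|^2$. Taking the expectation of its positive part, we obtain

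$$\sqrt{\frac{u-t}{2\pi}}\;\mathbb E\|x(t)-x(s)\|\le v(s)-v(u).\tag{5.2}$$

Let $s$ be the largest multiple of $\tau$ not exceeding $t$, and take $u=s+2\tau$. Average (5.2) over $t<T$. The right sides telescope, and (5.1) gives

$$\mathbb E\|x(t^*)-x(s^*)\|\le\sqrt{2\pi/\tau}\,(\tau/T)\,10M^2\le Q^4\sqrt\tau.\qquad\square$$

We can now prove the main result.

**Theorem 5.4.** *Let $f,g,D,x^0$ satisfy the assumptions of §1, let $\theta=(a,b)$ be $\sigma$-smooth, and let $Q$ and $\kappa$ be given by (1.3). With probability at least*

$$\Pr(\theta\text{ is admissible})-\delta$$

*over $\theta$ and the random choices of the algorithm, all of the following hold.*

(1) *Step 4 is reached after at most $Q^{\kappa(m)}$ iterations.*

(2) *The Newton iterates of Step 4 converge to a Kuhn–Tucker pair $(x^*,y^*)$ for $\mathcal P(a,b)$, with error at most $2^{-2^k}$ after $k$ steps.*

(3) *The pair satisfies* (H1)–(H3), *so $x^*$ is a strict local minimizer.*

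(4) *We have $\|y^*\|_1\le2Q^7$, and the least eigenvalue in* (H3) *is at least $Q^{-84}$. The active multipliers, the inactive slacks, and the singular values of the active Jacobian are at least $Q^{-\kappa(m)}$.*

*Proof.* By Lemma 5.1 it suffices to treat the forward process. Write $z(t):=(x(t),a(t),b(t))$. For $1\le j\le N$, let $t_j$ be the largest multiple of $\tau_j$ not exceeding $t^*$, and put

$$r_j:=\sqrt{t^*-t_j}\le\rho_j^2,\qquad\zeta_j:=\zeta_{j,\,t_j/\tau_j}.$$

*A typical event.* Let $\mathcal E$ be the event that $\|w_a\|\le1$ on $[0,T]$, that $\|y(t^*)\|_1\le K$, and that for every $j$

$$r_j\ge\rho_j^2/Q,\qquad\|x(t^*)-x(t_j)\|\le Q^6\rho_j^2,$$

$$\|a(t^*)-a(t_j)\|\le Q^2r_j,\qquad\|\zeta_j\|\le Q^2.$$

By Doob's inequality, the first requirement fails with probability at most $nQ^{-2}$. Each of the others fails with probability at most $Q^{-2}$, by the uniformity of $t^*$, Lemma 5.3, and Markov's inequality.

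On $\mathcal E$ we have $\|x(t^*)-x(t_j)\|\le Kr_j$ and $\|b(t^*)-b(t_j)\|\le3\sqrt m\,r_j^2$. By Lemma 3.1(1), passing between $z(t^*)$ and $z(t_j)$ therefore costs at most $\rho_j/8$ in the tolerance.

Furthermore, $\nabla\Phi_t(x(t))=G(x(t),y(t))-a(t)$ and $(g_i(x(t))-b_i(t))_+=h\sqrt{y_i(t)}$. Thus Lemma 5.2 gives, on $\mathcal E$,

$$y(t^*)\in Y(z(t^*),\rho_N^8),\qquad g(x(t^*))\le b(t^*)+\rho_N^8\mathbf 1.\tag{5.3}$$

*The noise at level $j$.* Let $\mathcal G_j$ be generated by $t^*$, the path $w_a$ up to time $t_j$, and all the vectors in (2.3) except $\zeta_j$. Both $r_j$ and $z(t_j)$ are $\mathcal G_j$-measurable.

Let $b^j$ be obtained from $b(t^*)$ by omitting the projection $\chi$ from the term containing $\zeta_j$. On $\mathcal E$ we have $b^j=b(t^*)$. Given $\mathcal G_j$, the pair $(a(t^*),b^j)$ has the law considered in §4, with

$$(\bar x,\bar a,\bar b)=z(t_j),\qquad r=r_j,\qquad\gamma=1/(NQ^2).$$

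We take $\epsilon=\rho_j^8$. If $r_j\ge\rho_j^2/Q$, then $\epsilon\le r_j^3$ and

$$K^{35}\epsilon/r_j^3\le\rho_j.\tag{5.4}$$

*Reduction of the index.* Define integers $e_j$ by $e_N:=1$ and $e_j:=8^je_{j+1}$. We claim that on $\mathcal E$, apart from events of small probability,

$$d(z(t^*),\rho_j)<e_j\qquad(j=1,\dots,N).\tag{5.5}$$

For $j=1$ this holds because $e_1=8^{N(N-1)/2}>m$.

Put $U_j:=U(z(t_j),\rho_j/2)$, and consider the $\mathcal G_j$-measurable conditions

$$r_j\ge\rho_j^2/Q,\qquad Y(z(t_j),\rho_j/4)\ne\emptyset,\qquad d(z(t_j),\rho_j/2)<e_j.\tag{5.6}$$

On $\mathcal E$ they follow from (5.3) and the $j$th inequality in (5.5). Since $K^{20}r_j\le\rho_j/(8K)$, Lemma 3.1(2) shows that under (5.6) every $I\subset U_j$ satisfies the hypothesis of Proposition 4.1 with $d=e_j-1$.

For $j<N$, call $(I,S)$ a *candidate* if

$$I\subset U_j,\qquad|U_j\setminus I|\le d,\qquad S\subset U_j\setminus I,\qquad|S|=e_{j+1}.$$

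The candidates are determined by $\mathcal G_j$, and there are at most $(2m+1)^d\le K^d$ of them. Let $\mathcal F_j$ be the event that (5.6) holds and some candidate has an $\epsilon$-solution. Proposition 4.1(1) and (5.4) give

$$\Pr(\mathcal F_j)\le K^{-8}+K^{428d}\rho_j^{e_{j+1}}=K^{-8}+K^{428(e_j-1)-500e_j}\le2K^{-8}.$$

Suppose now that $\mathcal E$ occurs and that (5.5) holds for $j$ but not for $j+1$. Then there are $y\in Y(z(t^*),\rho_{j+1})$ and a set $S$ of $e_{j+1}$ indices in $U(z(t^*),\rho_{j+1})$ outside $I:=\operatorname{supp}y$. Lemma 3.1(1) gives $y\in Y(z(t_j),\rho_j/4)$ and $S\subset U_j$. By (5.6), $(I,S)$ is a candidate.

The pair $(x(t^*),y)$ belongs to the corresponding set $Z$, since

$$\|G(x(t^*),y)-a(t_j)\|\le Q^2r_j+\epsilon,\qquad\|g_I(x(t^*))-b_I(t_j)\|\le\sqrt m\,(3r_j^2+\epsilon).$$

It is therefore an $\epsilon$-solution, and $\mathcal F_j$ occurs. By induction, (5.5) holds on $\mathcal E\setminus(\mathcal F_1\cup\dots\cup\mathcal F_{N-1})$. In particular, $d(z(t^*),\rho_N)=0$ there.

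*The second-order condition.* Let $\mathcal F_N$ be the event that (5.6) holds for $j=N$ and the conclusion of Proposition 4.1(2) fails for $I=U_N$, $S=\emptyset$. Its probability is at most $K^{-8}$.

Assume that $\mathcal E$ occurs and no $\mathcal F_j$ does. The index in (5.6) is then zero for $j=N$. Hence $I:=\operatorname{supp}y(t^*)$ equals $U_N$, and $(x(t^*),y(t^*))$ is an $\epsilon$-solution. Put

$$H_*:=H(x(t^*),y(t^*)),\qquad J_*:=g_I'(x(t^*)),\qquad J:=g_I'(x(t_N)).$$

By Lemma 3.1(2), both Jacobians have full row rank and singular values at least $\rho_N/(8K)$. Also $\|J-J_*\|\le K^2\rho_N^2$. So (3.1) gives

$$|\lambda(H_*,J)-\lambda(H_*,J_*)\|\le K^{-13}.\tag{5.7}$$

The quadratic forms of $H_*$ and $\nabla^2\Phi_{t^*}(x(t^*))$ agree on $\ker J_*$. By Lemma 5.2, $\lambda(H_*,J_*)\ge-h$, and hence $\lambda(H_*,J)>-K^{-11}$. Since $\mathcal F_N$ does not occur, this forces $\lambda(H_*,J)>K^{-11}$. A second use of (5.7) gives $\lambda(H_*,J_*)\ge K^{-11}/2$.

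All hypotheses of Lemma 3.2 now hold with $\rho=\rho_N$. By (2.1) and (2.2), both $h^{-16}$ and $\rho_N^{-2}$ are at most $Q^{\kappa(m)}$ for a suitable absolute constant $c$. Lemmas 3.2 and 5.2 thus give (1)–(4). The total probability excluded is at most $(n+1+5N)Q^{-2}\le1/Q$. □

*Remarks.* (1) A run that exceeds the stated count can be abandoned. The theorem bounds the work with high probability, and does not bound its expectation.

(2) The multiplier bound and the second-order constant are polynomial for all $m$. Only the margins in (H1) and (H2) and the inactive slacks force the exponent $\kappa(m)$. We do not know whether it can be replaced by a constant.

(3) The constants were chosen to make the estimates easy to check. They are far too large for computation.

## 6. Application to problems that may be infeasible

We now add general constraints to $\mathcal P(a,b)$:

$$c_l(x)\le\beta_l\quad(1\le l\le s),\qquad c_l(x)=\beta_l\quad(s<l\le q).\tag{6.1}$$

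The functions $c_l$ obey the same bounds as the $g_i$. The system (6.1) need not hold at $x^0$, and need not be consistent. The region $g(x)\le b$ plays the part of Burke's set of simple constraints. The violation of (6.1) is measured by

$$\varphi(x):=\sum_{l\le s}(c_l(x)-\beta_l)_++\sum_{l>s}|c_l(x)-\beta_l|,$$

and $\partial\varphi$ denotes its Clarke subdifferential.

**Theorem 6.1.** *Let $(a,b,\beta)$ be $\sigma$-smooth and let $0<\varepsilon<1$. Let $p_0$ be the probability that $(a,b)$ is admissible and $\|\beta\|_\infty\le M$. There is an explicit reformulation for which the following holds with probability at least $p_0-\delta$. The algorithm of §2 reaches Step 4 within*

$$\big(2n(m+q)M/(\sigma\delta\varepsilon)\big)^{O(\kappa(m+3q))}$$

*iterations. Step 4 then converges as in Theorem 5.4(2) to a point $x^*$ with $g(x^*)\le b$, and either*

(1) *$x^*$ is a strict local minimizer of the program including (6.1), and satisfies* (H1)–(H3); *or*

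(2) *$\varphi(x^*)>0$, and there is $y\ge0$ with $y^T(g(x^*)-b)=0$ such that*

$$\operatorname{dist}\big(0,\ \partial\varphi(x^*)+g'(x^*)^Ty\big)\le\varepsilon.$$

*Proof.* We randomize the usual smooth form of the $\ell_1$ penalty problem [14]. Set $\alpha:=(q+2)M/\varepsilon$. Let $\iota_l:=0$ for $l\le s$ and $\iota_l:=1$ otherwise. Draw all $\omega_l,\nu_l,\nu_l'$ independently and uniformly from $[0,1]$. In the variables $(x,u)$, minimize

$$f(x)-a^Tx+\sum_l\big[(\alpha+\alpha\iota_l+\omega_l)u_l-\alpha\iota_lc_l(x)\big]$$

subject to

$$g(x)\le b,\qquad c_l(x)-u_l\le\beta_l+\nu_l,\qquad-u_l\le\nu_l,\qquad u_l-3M\le\nu_l'.$$

The parameter $(a,-\omega,b,\beta+\nu,\nu,\nu')$ is $(\sigma/2)$-smooth. Indeed, translating it by $v$ amounts to translating $(a,b,\beta,\omega,\nu,\nu')$ by a vector of $\ell_1$ norm at most $2\|v\|_1$.

Use the domain $D\times[-7M,7M]^q$ and the starting point $(x^0,2M\mathbf 1)$. The assumptions of §1 hold with $M$ replaced by a polynomial in $q$, $M$, and $1/\varepsilon$. The new parameter is admissible with probability at least $p_0$. Thus Theorem 5.4 applies.

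At the resulting local minimizer, $u_l+\nu_l=(c_l(x^*)-\beta_l)_+$. Here we may assume that the upper bounds on $u$ are inactive. To see this, note that they are inactive whenever $\|\beta\|_\infty<2M$. That property holds at the end of every forward process starting with $\|\beta\|_\infty\le M$, because $\beta$ is a difference of right-hand sides and moves by at most $3T$. The proof of Lemma 5.1 applies unchanged to this smaller set of starting parameters.

Let $\mu_l$ and $\mu_l'$ be the multipliers of the other two constraints containing $u_l$, and let $y^*$ be the multiplier of $g$. Then $\mu_l+\mu_l'=\alpha+\alpha\iota_l+\omega_l$, and

$$\nabla f(x^*)-a+g'(x^*)^Ty^*+\alpha\sum_l\pi_l\nabla c_l(x^*)=0,\qquad\pi_l:=\mu_l/\alpha-\iota_l.\tag{6.2}$$

If $\varphi(x^*)=0$, every lower bound on $u$ is active. Eliminating $u$ by means of these bounds turns (H1)–(H3) for the reformulation into (H1)–(H3) for the original program. This is (1).

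Otherwise, observe that $-\iota_l\le\pi_l\le1+\omega_l/\alpha$. The lower bound is attained if $c_l(x^*)<\beta_l$, and the upper bound if $c_l(x^*)>\beta_l$. Hence

$$\sum_l\min\{\pi_l,1\}\nabla c_l(x^*)\in\partial\varphi(x^*).$$

Dividing (6.2) by $\alpha$ gives (2) with $y=y^*/\alpha$, since the residual is at most $(2M+qM)/\alpha=\varepsilon$. □

*Remark.* Of the three outcomes in [7], the Fritz John point no longer occurs, and the Kuhn–Tucker point has become a nondegenerate local minimizer. In the nonfeasible outcome we obtain only approximate stationarity.

## 7. Application to quadratic programming and local search

If $f$ is quadratic and $g$ is affine, then (2.5) is a linear system. Theorem 5.4 therefore has the following consequence.

**Corollary 7.1.** *Under the hypotheses of Theorem 5.4, and with the same probability, an exact local minimizer of a possibly nonconvex quadratic program is obtained from at most $Q^{\kappa(m)}$ iterations and one linear system.*

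When distinct feasible points are separated, Lemma 5.3 suffices without the recursion. Let $X\subset\{0,1\}^n$ and $x^0\in X$. Let $f$ be any function on $X$ with $|f|\le M$, where $M\ge\sqrt n$. Suppose that each $x\in X$ has a list of at most $m$ *neighbors* in $X\setminus\{x\}$.

**Theorem 7.2.** *Let $a$ be $\sigma$-smooth. With probability at least $\Pr(\|a\|\le M)-\delta$, a randomized algorithm that scans at most $Q^{28}$ neighbor lists finds $x^*\in X$ at which $f(x)-a^Tx$ is smaller than at every neighbor.*

*Proof.* Run Steps 1–3 with $\Phi_t(x):=f(x)-a(t)^Tx$, $T=Q^{-2}$, and $h:=Q^{-14}$. In Step 2, move to a neighbor as long as some neighbor lowers $\Phi_t$ by at least $h$.

As in Lemma 5.1, it is enough to consider the forward process from $\|a(0)\|\le M$. Except with probability $nQ^{-2}$, we have $\|w_a\|\le1$ on $[0,T]$. The number of scans is then at most $(T/h)(6M^2/h+1)\le Q^{28}$.

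The proof of Lemma 5.3(2) applies unchanged. Take $\tau=Q^{-12}$. Distinct points of $X$ are at distance at least 1, so

$$\Pr(x(t^*)\ne x(s^*))\le Q^{-2},\qquad\Pr(t^*=s^*)=Q^{-2}.$$

Condition on $t^*>s^*$ and on the path up to time $s^*$. For each neighbor $x'$ of $x(s^*)$, the difference $\Phi_{t^*}(x')-\Phi_{t^*}(x(s^*))$ is normal with variance at least $h$. The probability that any of these differences lies in $[-h,0]$ is at most $m\sqrt h$.

When $x(t^*)=x(s^*)$, all the differences exceed $-h$ by the stopping rule. Thus $x(t^*)$ is a strict local minimizer, except with probability at most $(n+2)Q^{-2}+mQ^{-7}\le1/Q$. □

*Remark.* Take $f=0$ and let $X$ consist of the edge incidence vectors of the cuts of a graph, with single vertex moves as neighbors. Theorem 7.2 then finds a locally maximal cut in any graph with perturbed weights, in polynomial time with high probability. For the ordinary improvement method, a quasi-polynomial bound is proved in [11], and a polynomial bound for complete graphs in [2]. Theorem 7.2 concerns a different algorithm and says nothing about that method. Approximate local optima of linear objectives were known to be computable in polynomial time [16]; the random path is what makes them exact.
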